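# Infinite Time Limit Bounds in Game-Theoretic Semantics for ATL and ATL⁺: An Exact Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded game-theoretic semantics of ATL and ATL⁺, the players announce time limits below an ordinal Γ. This semantics is known to agree with the compositional one when Γ is large compared with the branching of the model. We determine, for each formula, exactly which infinite bounds give agreement on all models with branching below a given infinite cardinal κ. There are only two cases. Either every infinite bound gives agreement on every model, or agreement holds precisely from the least regular cardinal ≥ κ onwards. Deciding between the cases is EXPTIME-complete for ATL and is in 2EXPTIME for ATL⁺. We also show that, in each of the two logics, all infinite bounds yield the same validities over the class of all models, and that the same complexity bounds hold for satisfiability.

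## 1 Introduction

*Alternating-time temporal logic* ATL [2] describes what coalitions of agents can enforce in a concurrent game model. Its extension ATL⁺ allows Boolean combinations of temporal goals.

Goranko, Kuusisto and Rönnholm gave a *game-theoretic semantics* (GTS) for ATL in [9] and extended it to ATL⁺ in [8]. In their *Γ-bounded* evaluation games, a player who pursues a temporal goal announces an ordinal below Γ, and this ordinal decreases at each transition. All plays are therefore finite. Their main theorem says that the Γ-bounded GTS is equivalent to the compositional semantics when Γ is large enough. For models in which each state has fewer than κ successors, the condition is Γ ≥ κ\*, where κ\* is the least regular cardinal ≥ κ. They show by means of the formula ⟨⟨∅⟩⟩F p that κ\* cannot be lowered in general.

This leaves open how much time an individual formula needs. One might expect a hierarchy, in which some formulae need ω·2, others ω², and so on. It also leaves open which logics the different bounds define.

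Here we answer both questions for infinite bounds. Call a formula *robust* if the bound ω gives it its compositional meaning in every model. We prove, for every formula φ of ATL or ATL⁺, every infinite ordinal Γ and every infinite cardinal κ:

> The Γ-bounded GTS and the compositional semantics agree on φ in all less than κ-branching models if and only if Γ ≥ κ\* or φ is robust.

So there is no intermediate hierarchy. The result follows from a transfer theorem. The truth values of finitely many formulae under one infinite bound can be reproduced, in another model, under any other infinite bound, while their compositional truth values are preserved too. The proof uses a finite parity game whose definition does not mention the bound.

The following works are the closest to ours.

- For the single bound Γ = ω, satisfiability was shown to be EXPTIME-complete for CTL in [7] and for ATL in [10], using tableaux with symbolic time limits. We extend this to every infinite bound. We also obtain decidability for ATL⁺, where we know of no earlier result even for Γ = ω.

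- Hella, Kuusisto and Rönnholm [12] extended the bounded GTS to the modal μ-calculus, with a sufficient condition for equivalence. Kołodziejski and Klin [13] studied a calculus that has ordinal approximants alongside true fixed points. Our equation systems use this idea.

- Czarnecki [4] showed that every ordinal below ω² is the closure ordinal of a μ-calculus formula, so intermediate bounds do occur in that logic. Afshari, Barlucchi and Leigh [1] and Niwiński, Parys and Skrzypczak [15] exclude countable closure ordinals from ω² onwards for a large fragment. The latter paper also derives its dichotomy from a finite game. These results concern the convergence of one system of least fixed points. In our problem, nested least and greatest fixed points are all truncated, and the resulting errors may cancel.

- We borrow several techniques: satisfiability games [16], the breakpoint construction [14], records of the order of appearance [11], and the one step analysis of coalition modalities [17, 6]. The idea of treating a number announced later as much larger than those announced earlier appears, for natural numbers, in the games of Colcombet and Göller [3].

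Our contributions are thus the exact form of the equivalence theorem, and the identification and decidability of the logics given by infinite bounds.

Section 2 recalls the evaluation games, and Section 3 rewrites them as equation systems. Section 4 shows that satisfiability of such systems does not depend on the infinite bound. The main results are derived in Section 5. Two routine proofs are given in the appendix.

## 2 Preliminaries

We fix a finite non-empty set Agt of agents, shared by all models under comparison. In decision problems it is listed in the input.

A **concurrent game model** (CGM) $\mathcal M$ has a non-empty set St of states and a valuation of the proposition symbols. At each state, each agent has a non-empty set of actions, and every action profile determines a **successor** state. For an infinite cardinal κ, the model is **less than κ-branching** if each state has fewer than κ successors. We write κ\* for the least regular cardinal ≥ κ.

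For $A\subseteq\mathrm{Agt}$ and $X\subseteq\mathrm{St}$, let $\langle A\rangle X$ be the set of states at which $A$ has a joint action all of whose outcomes lie in $X$. Let $[A]X=\mathrm{St}\setminus\langle A\rangle(\mathrm{St}\setminus X)$. We call these operators **modalities**. Since $[\mathrm{Agt}]=\langle\emptyset\rangle$, we always write this modality as $\langle\emptyset\rangle$.

Formulae of ATL are built from proposition symbols using ¬, ∨, ⟨⟨A⟩⟩X ψ, ⟨⟨A⟩⟩ψ U θ and ⟨⟨A⟩⟩ψ R θ. The operators F and G are the usual abbreviations. In ATL⁺, a strategic formula has the form ⟨⟨A⟩⟩Φ, where Φ is a Boolean combination of **atoms** ψ, X ψ and ψ U θ with ψ and θ state formulae. We write ⊨ for the compositional semantics, with perfect recall in the case of ATL⁺.

We recall the Γ-bounded evaluation games. They are played by a verifier and a falsifier. A proposition symbol is decided by the valuation, a negation swaps the roles, and a disjunct is chosen by the verifier. In the **one step game** for $A$, the verifier chooses actions for $A$, and then the falsifier chooses actions for the other agents.

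**The games for ATL** [9]. For ⟨⟨A⟩⟩X ψ, one step is played and evaluation continues with ψ. For ⟨⟨A⟩⟩ψ U θ the **controller** is the verifier, and for ⟨⟨A⟩⟩ψ R θ it is the falsifier. The controller announces γ < Γ, and the following round is repeated.

1. The controller may pass to the evaluation of θ at the current state, and must do so if γ = 0.
2. The other player may pass to the evaluation of ψ at the current state.
3. One step is played. Then γ is replaced by its predecessor or, if it is a limit, by a smaller ordinal of the controller's choice.

**The games for ATL⁺** [8]. The game for ⟨⟨A⟩⟩Φ keeps a player $S$ called the **seeker**, a counter $n$, a timer γ and a record ρ. The record consists of a partial truth assignment to the atoms of Φ and an indication of whether the current round is the first, the second or a later one. Initially $S$ is the verifier, $n$ is the number of atoms, γ = Γ, and the assignment is empty. A round has three phases.

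1. The players make claims about state subformulae of Φ at the current state. The rules depend only on Φ and ρ, and involve a bounded number of binary choices per atom. If a claim is contested, evaluation passes to the formula claimed. Otherwise the record is updated.
2. The seeker may continue by choosing a smaller timer. Failing that, and if $n>0$, the other player may become the seeker, lower $n$ by one and choose any timer below Γ. If nobody continues, the record determines the winner.
3. One step is played for $A$.

Below, a **formula** is a formula of ATL or a state formula of ATL⁺, evaluated by the games for its logic. We write $\mathcal M,q\models_\Gamma\varphi$ if the initial verifier has a winning strategy. The case Γ = ω is the **finitely bounded** semantics. All plays are finite, so the games are determined and their winning positions are given by backward induction.

The following is the known equivalence theorem. See [9, Proposition 4.21, Theorems 4.27 and 5.1] and [8, Section 4].

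**Theorem 2.1** (Goranko, Kuusisto and Rönnholm). *If $\mathcal M$ is less than κ-branching and Γ ≥ κ\*, then $\mathcal M,q\models_\Gamma\varphi$ iff $\mathcal M,q\models\varphi$, for every state $q$ and formula φ.*

From now on, Γ is infinite. Since $n+\delta$ is finite for finite δ and equals δ for infinite δ, we have

$$n+\delta<\Gamma\qquad\text{whenever } n<\omega \text{ and } \delta<\Gamma. \tag{1}$$

## 3 Clocked equation systems

To compare the two semantics within one model, we use a formalism that contains both.

### 3.1 Systems and their values

An **expression** is a finite formula built with ∧ and ∨ from ⊤, ⊥, literals and variables.

**Definition 3.1.** A **clocked system** is a finite set of variables, partitioned into linearly ordered **blocks**, subject to the following conditions.

- Each block has type μ or ν, and is either **timed** or **untimed**.
- Each variable $z$ has a modality $\bigcirc_z$ and a **body** $B_z$. The body is an expression whose variables lie in the block of $z$ or in lower blocks.
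- All variables of a timed block have the same modality.

Given $\mathcal M$ and Γ, we define the **values** $\|z\|\subseteq\mathrm{St}$ block by block. Within a block, put

$$z^\gamma=\bigcup_{\delta<\gamma}\bigcirc_z B_z^\delta\quad(\text{type }\mu),\qquad\qquad z^\gamma=\bigcap_{\delta<\gamma}\bigcirc_z B_z^\delta\quad(\text{type }\nu).$$

Here $B_z^\delta$ is the set defined by $B_z$ when each variable $y$ of the same block is read as $y^\delta$ and each lower variable is read as its value. The empty intersection is St.

The sets $z^\gamma$ and $B_z^\gamma$ increase with γ for type μ and decrease for type ν. Their eventual values $z^\infty$ and $B_z^\infty$ satisfy $z^\infty=\bigcirc_zB_z^\infty$. We set $\|z\|=z^\Gamma$ in a timed block and $\|z\|=z^\infty$ in an untimed block. This gives each expression $E$ a value $\|E\|$. We call $E$ **Γ-satisfiable** if $\|E\|\neq\emptyset$ in some CGM.

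The **dual** of a system or expression is obtained by negating the literals and interchanging ∧ with ∨, ⊤ with ⊥, $\langle A\rangle$ with $[A]$, and μ with ν. Dualising complements every approximant, and hence every value. By taking duals and disjoint unions of systems, we can therefore form arbitrary Boolean combinations of expressions.

**Lemma 3.2.** *A timed ν-block with modality $\langle\emptyset\rangle$ can be declared untimed without changing any value. The same holds for a timed μ-block with modality $\langle\mathrm{Agt}\rangle$.*

*Proof.* Finite unions, finite intersections and $\langle\emptyset\rangle$ all commute with intersections of decreasing ω-chains. Hence
$$z^{\omega+1}=\langle\emptyset\rangle B_z^\omega=\bigcap_{n<\omega}\langle\emptyset\rangle B_z^n=z^\omega$$
for each $z$ in the block. Thus $z^\omega=z^\Gamma=z^\infty$. The second claim is dual. ∎

### 3.2 From evaluation games to systems

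**Proposition 3.3.** *For each formula φ one can construct a clocked system and an expression $E_\varphi$ such that, for every CGM $\mathcal M$ and every infinite Γ:*

1. *$\|E_\varphi\|=\{q\mid\mathcal M,q\models_\Gamma\varphi\}$;*
2. *if all blocks are declared untimed, the value of $E_\varphi$ becomes $\{q\mid\mathcal M,q\models\varphi\}$.*

*The construction takes polynomial time for ATL and exponential time for ATL⁺.*

*Proof (sketch).* A variable represents the decision to play one more step, and a timed block represents a period during which one player controls the time limit. The second claim follows from the first by Theorem 2.1. The full proof is in the appendix. ∎

## 4 Analysing satisfiability

In this section we fix a clocked system and an expression $E$. By Lemma 3.2 we may assume that no timed ν-block has modality $\langle\emptyset\rangle$. We add a variable $z_0$ with body $E$ and an arbitrary modality, alone in a new highest untimed ν-block. Let $N$ be the total number of variables.

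We call timed μ-variables **promises**, timed ν-variables **challenges**, and untimed μ-variables **eventualities**.

### 4.1 One step requirements

**Definition 4.1.** A set $Y$ of variables is **compatible** if the following hold.

- Distinct members with modalities $\langle A\rangle$ and $\langle A'\rangle$ have $A\cap A'=\emptyset$.
- At most one member has a modality of the form $[C]$, where $C\neq\mathrm{Agt}$ by our convention. If there is such a member, then $A\subseteq C$ for each member with modality $\langle A\rangle$.

The next lemma is a form of the usual one step analysis of coalition logic [17, 6]. We include a proof in the appendix.

**Lemma 4.2.**

1. *If $Y$ is compatible and $q\in\bigcirc_zX_z$ for all $z\in Y$, then some successor of $q$ lies in $X_z$ for all $z\in Y$.*
2. *For every set $R$ of variables, there are a finite non-empty set of actions and a map from action profiles to compatible subsets of $R$ such that the following holds for each $z\in R$. If $\bigcirc_z=\langle A\rangle$, then $A$ has a joint action all of whose outcomes contain $z$. If $\bigcirc_z=[C]$, then every joint action of $C$ has an outcome containing $z$.*

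### 4.2 The queue game

We define a game between **Builder**, who describes a model, and **Refuter**, who explores a path in it. The game forgets the values of the time limits and remembers only the order in which they were started.

**Definition 4.3.** A **position** of the **queue game** is a triple $p=(Y,Q,O)$, where:

- $Y$ is a set of variables, whose bodies are meant to hold at the current state;
- $Q=(Y_1,\dots,Y_m)$, with $m\ge 0$, is an ordered partition of the timed variables in $Y$ into non-empty **cells**, each consisting only of promises or only of challenges;
- $O$ is a set of eventualities in $Y$.

The initial position has $Y=\{z_0\}$ and empty $Q$ and $O$. A round from $p$ consists of two moves.

1. Builder chooses a set $L$ of proposition symbols of the system and, for each $y\in Y$, a set $D_y$ of variables occurring in $B_y$. The body $B_y$ must be true when exactly the members of $L\cup D_y$ are true. If there is no such choice, Builder loses. Put $R=\bigcup_{y\in Y}D_y$.
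2. Refuter chooses a compatible set $Y'\subseteq R$, possibly empty.

A variable $z\in D_y$ is **inherited from** $y$ if it lies in the block of $y$, and is **fresh** otherwise. A variable may be inherited from several variables and may be fresh as well.

Each timed $z\in R$ has a non-empty set of **sources**. These are the indices $i$ such that $z$ is inherited from a member of $Y_i$, together with $m+1$ if $z$ is a fresh promise and $m+2$ if $z$ is a fresh challenge. The **key** of a promise is its least source. The key of a challenge is its greatest source.

The round is an **advance** if $m=0$ or no member of $Y'$ has key 1. It is a **reset** if it is an advance and $O=\emptyset$.

The next position is $(Y',Q',O')$. The cells of $Q'$ group the timed members of $Y'$ by key, in increasing order of keys. After a reset, $O'$ consists of all eventualities in $Y'$. Otherwise it consists of the members of $Y'$ inherited from members of $O$.

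The **priority** of the round is

- 4, if it is a reset;
- 3, if it is an advance but not a reset;
- 2, if it is not an advance and $Y_1$ consists of challenges;
- 1, if it is not an advance and $Y_1$ consists of promises.

Builder wins an infinite play iff the greatest priority occurring infinitely often is even.

We record two immediate properties of keys.

**(K1)** A promise with key $k\le m$ is inherited from a member of $Y_k$. A promise inherited from a member of $Y_i$ has key at most $i$. Every promise has key at most $m+1$.

**(K2)** A challenge with key $k\le m$ is not fresh, is inherited from a member of $Y_k$, and is inherited from no member of a later cell. Every other challenge is fresh and has key $m+2$.

In particular, variables with equal keys have the same type, so $Q'$ has the required form.

The queue game is a finite parity game with four priorities. Hence one player has a positional winning strategy, and the winner can be found in time polynomial in the size of the arena [18]. For Refuter, "positional" means depending only on the current position and Builder's last move.

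Suppose that a positional winning strategy has been fixed. Call a position **reachable** if it occurs in a play following that strategy. Call a cell **owned** if it consists of promises and the winner is Builder, or if it consists of challenges and the winner is Refuter. The next lemma says that the winner disposes of an initial segment of owned cells in bounded time.

**Lemma 4.4.** *There are natural numbers $H$ and $h(p,i)$, for reachable $p$ and $1\le i\le N$, with $0<h(p,i)<H$ and with the following property. Suppose that the first $i$ cells of $p$ are owned, that a round following the strategy leads from $p$ to $p'$, and that a variable with key at most $i$ is placed in cell $i'$ of $p'$. Then $h(p',i')<h(p,i)$.*

*Proof.* Say that a round *stalls* if it is not an advance and the first cell is owned. Stalling rounds have priority 1 if the winner is Builder, and priority 2 if the winner is Refuter.

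Let $K$ be the number of positions. A play following the strategy cannot stall $K$ times in a row. Otherwise a position would recur, and the opponent could repeat the cycle forever and win. So the greatest possible number $d(p)$ of consecutive stalling rounds from a reachable $p$ is less than $K$. Put
$$h(p,i)=iK+d(p),\qquad H=(N+1)K.$$
If the round in the statement is an advance, then $i'\le i-1$, so $h(p',i')<iK$. Otherwise it stalls, and then $i'\le i$ and $d(p')<d(p)$. ∎

### 4.3 From models to winning strategies

A model need not sustain a challenge forever. We show that it sustains each challenge until the promises ahead of it have gone, and then for long enough to defeat a positional strategy of Refuter.

**Proposition 4.5.** *If $E$ is Γ-satisfiable for some infinite Γ, then Builder wins the queue game.*

*Proof.* Suppose that Refuter has a positional winning strategy, and take $H$ and $h$ from Lemma 4.4. Fix a model with $\|E\|\neq\emptyset$. We construct a play that follows Refuter's strategy and is won by Builder.

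To each position $p=(Y,Q,O)$ of the play we attach a state $q$ and **stages** $r(y)$, for $y\in Y$, such that $q\in B_y^{r(y)}$ and the following hold.

(a) The stage of an untimed ν-variable is ∞. All other stages are ordinals, and the stage of a promise is below Γ.

(b) If $y\in Y_i$ is a challenge, then $r(y)\ge\pi_i$. Here $\pi_i=H+\beta$ if some promise lies in a cell before $Y_i$ and β is the greatest stage of such a promise. If there is no such promise, then $\pi_i=h(p,i)$.

Initially we take any $q\in\|E\|$ and put $r(z_0)=\infty$.

**Builder's move.** Let $L$ consist of the symbols true at $q$. Let $D_y$ consist of the variables of $B_y$ that hold at $q$ in the reading that defines $B_y^{r(y)}$. This move is legal. We have $q\in z^{r(y)}$ if $z$ is inherited from $y$, and $q\in\|z\|$ if $z$ is fresh.

**New stages.** For each $z\in R$ we choose $\delta_z$ such that
$$q\in\bigcirc_zB_z^{\delta_z}. \tag{2}$$

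For an untimed ν-variable, take $\delta_z=\infty$. For a μ-variable, take the least ordinal satisfying (2). Then $\delta_z<r(y)$ whenever the μ-variable $z$ is inherited from $y$, and $\delta_z<\Gamma$ for every promise $z$.

Now let $z$ be a challenge with key $k$, and let $P_z$ be the set of promises in $R$ with key less than $k$. Put
$$\delta_z=\begin{cases}H+\max_{x\in P_z}\delta_x&\text{if }P_z\neq\emptyset,\\ h(p,k)-1&\text{if }k\le m\text{ and }Y_1,\dots,Y_k\text{ consist of challenges},\\ H-1&\text{otherwise.}\end{cases}$$
The first two cases exclude each other by (K1).

If $k=m+2$, then $q\in z^\Gamma$, and $\delta_z<\Gamma$ by (1). So (2) holds.

If $k\le m$, then by (K2) $z$ is inherited from some $y\in Y_k$. Since $q\in z^{r(y)}$ and $r(y)\ge\pi_k$, it suffices to check that $\delta_z<\pi_k$. In the first case, each $x\in P_z$ is inherited from a promise in a cell before $Y_k$, and $\delta_x$ is less than the stage of that promise. In the second case, $\pi_k=h(p,k)$. In the third case some promise precedes $Y_k$, so $\pi_k\ge H$. Thus (2) holds here too.

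**Refuter's move.** Let Refuter choose $Y'$, leading to $p'$. By Lemma 4.2(1), some successor $q'$ of $q$ lies in $B_z^{\delta_z}$ for all $z\in Y'$. We attach $q'$ and the stages $\delta_z$ to $p'$. Condition (a) is preserved.

For (b), let the challenge $z$ have key $k$ and lie in cell $i'$ of $p'$. Every promise in an earlier cell of $p'$ belongs to $P_z$. If there is such a promise, the first case of the definition gives (b). Otherwise we need $\delta_z\ge h(p',i')$. This follows from $h(p',i')<H$ in the first and third cases, and from Lemma 4.4 in the second.

**The winner.** The resulting play is infinite. Suppose that its greatest recurring priority is 1. From some round on, the first cell consists of promises, each inherited from the previous first cell. The greatest stage in the first cell then decreases in every round, which is impossible.

Suppose that the greatest recurring priority is 3. From some round on there are no resets, so an empty $O$ would stay empty. Since priority 3 recurs, $O$ is non-empty from then on. Each of its members is inherited from the previous $O$, so the greatest stage in $O$ decreases in every round. This is again impossible.

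Hence Builder wins the play, a contradiction. ∎

### 4.4 From winning strategies to models

For the converse, we let the agents of the model choose the time limits of the challenges. A promise may have to wait for the challenges ahead of it. By (1), the finite time that it needs afterwards does not take it beyond Γ.

**Proposition 4.6.** *Suppose that Builder wins the queue game. Let Γ be an infinite ordinal and κ an infinite cardinal with Γ < κ\*. Then $E$ is Γ-satisfiable in a less than κ-branching CGM with at most $|\Gamma|$ states. If the system has no challenges, the model can be taken finite.*

*Proof.* Fix a positional winning strategy for Builder, and take $H$ and $h$ from Lemma 4.4.

**States.** A state is a pair $s=(p,c)$. Here $p=(Y,Q,O)$ is reachable, and $c$ assigns to each challenge in $Y$ an ordinal below Γ, called its **clock**. The sets $L$, $D_y$ and $R$ at $s$ are those given by Builder's strategy at $p$. The symbols true at $s$ are those in $L$.

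For a challenge $z\in R$, put $b(z)=\Gamma$ if $z$ is fresh, and otherwise
$$b(z)=\max\{c(y)\mid z\text{ is inherited from }y\}.$$
Let $R_s$ be $R$ without the challenges having $b(z)=0$. For each challenge $z\in R_s$, fix a cofinal set $J_z\subseteq b(z)$ of least cardinality. It is a singleton if $b(z)$ is a successor.

**Transitions.** At $s$, each agent chooses an action supplied by Lemma 4.2(2) for $R_s$, and also proposes an element of $J_z$ for each challenge $z\in R_s$. The first components of these choices determine a compatible set $Y'\subseteq R_s$. As a move of Refuter, this set leads to a reachable position $p'$. The successor is $(p',c')$, where $c'(z)$ is the greatest proposal for $z$. We call it a **$z$-successor** if $z\in Y'$.

There are at most $|\Gamma|$ states, and finitely many if there are no challenges. A state has either finitely many successors or at most λ, where $\lambda=\max_z|J_z|$ is an infinite regular cardinal. Since $\lambda\le\Gamma<\kappa^*$, we have λ < κ. So the model is less than κ-branching.

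The transitions have three properties.

**(S1)** If $z\in R_s$ and all $z$-successors of $s$ lie in $X$, then $s\in\bigcirc_zX$.

**(S2)** If $z\in R$ is a challenge, $\delta<b(z)$, and all $z$-successors with $c'(z)\ge\delta$ lie in $X$, then $s\in\bigcirc_zX$.

**(S3)** If a challenge $z\in Y'$ has key $k\le m$, then $c'(z)<c(y)$ for some challenge $y\in Y_1\cup\dots\cup Y_k$.

Property (S1) follows from Lemma 4.2(2). For (S2), the modality of $z$ is $\langle A\rangle$ with $A\neq\emptyset$, or $[C]$ with $C\neq\mathrm{Agt}$. The side that ensures $z\in Y'$ thus contains an agent, who can also propose an ordinal ≥ δ. Property (S3) follows from (K2) and $c'(z)<b(z)$.

**Truth.** We prove by induction on blocks that, at every state $s$, each fresh $z\in R$ satisfies $s\in\|z\|$. Fix a block. By the induction hypothesis and the legality of Builder's move:

**(∗)** If $y\in Y$ lies in this block and $s\in z^\gamma$ for every $z$ inherited from $y$, then $s\in B_y^\gamma$. Here γ may be ∞.

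*Case 1: an untimed ν-block.* We show by induction on γ that, for variables of the block and at all states, $z\in R$ implies $s\in z^\gamma$ and $y\in Y$ implies $s\in B_y^\gamma$. For δ < γ, all $z$-successors lie in $B_z^\delta$, so (S1) gives the first assertion. The second follows by (∗). Both therefore hold for ∞ as well.

*Case 2: a block of challenges.* We show by induction on γ that, at all states,

- $s\in z^\gamma$ whenever $z\in R$ and $\gamma\le b(z)$;
- $s\in B_y^\gamma$ whenever $y\in Y$ and $\gamma\le c(y)$.

Let $\delta<\gamma\le b(z)$. All $z$-successors with $c'(z)\ge\delta$ lie in $B_z^\delta$, so (S2) gives the first assertion. The second follows by (∗), because $b(z)\ge c(y)$ when $z$ is inherited from $y$. For fresh $z$ we obtain $s\in z^\Gamma$.

*Case 3: a block of promises.* For each cell $Y_i$ of promises at $s$, define an ordinal $\delta(s,i)$. If some challenge lies in an earlier cell, let β be the greatest clock of such a challenge and put $\delta(s,i)=H+\beta$. Otherwise put $\delta(s,i)=h(p,i)-1$. Also put $\delta(s,m+1)=H+\beta$, where now β is the greatest clock at $s$, or 0 if there is none. By (1), $\delta(s,m+1)<\Gamma$.

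Suppose that $\delta(s,i)$ is defined, that a promise $z\in R$ has key at most $i$, and that $z$ lies in cell $i'$ of a $z$-successor $s'=(p',c')$. We claim that
$$\delta(s',i')<\delta(s,i). \tag{3}$$
Any challenge in a cell of $p'$ before cell $i'$ has key less than $i$, and hence at most $m$. If there is such a challenge, (S3) shows that $\delta(s,i)=H+\beta$ and that the clocks of all such challenges are below β. This gives (3). If there is none, then $\delta(s',i')=h(p',i')-1<H$, which gives (3) whenever $\delta(s,i)\ge H$. In the remaining case, $i\le m$ and the first $i$ cells of $p$ consist of promises, so Lemma 4.4 applies.

We now prove, by induction on $\delta(s,i)$, that each $y\in Y_i$ from the block satisfies $s\in B_y^{\delta(s,i)+1}$. Let $z$ be inherited from $y$. Its key is at most $i$ by (K1). By (3) and the induction hypothesis, all $z$-successors lie in $B_z^{\delta(s,i)}$. So $s\in z^{\delta(s,i)+1}$ by (S1), and (∗) completes the step.

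For a fresh $z$, the same argument with $i=m+1$ gives $s\in\bigcirc_zB_z^{\delta(s,m+1)}\subseteq z^\Gamma$.

*Case 4: a block of eventualities.* Consider pairs $(s,y)$ with $y\in Y$ in the block. Write $(s',z)\prec(s,y)$ if $z$ is inherited from $y$ at $s$ and $s'$ is a $z$-successor of $s$. We show that ≺ is well-founded.

An infinite descending chain determines the tail of a play that follows Builder's strategy. Its greatest recurring priority is thus 2 or 4. If it is 2, then eventually there are no advances, and the first cell consists of challenges forever. By (S3), the greatest clock in that cell decreases in every round, which is impossible. So resets occur infinitely often. But after one reset the current variable of the chain belongs to $O$, and by induction so do all later ones. This prevents any further reset, a contradiction.

By induction on ≺, using (S1), (∗) and $z^\infty=\bigcirc_zB_z^\infty$, we obtain $s\in B_y^\infty$ for all pairs $(s,y)$. For fresh $z$, (S1) now gives $s\in z^\infty$.

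This completes the induction on blocks. By Case 1 for $z_0$, the state over the initial position lies in $B_{z_0}^\infty=\|E\|$. ∎

## 5 Bounded vs compositional semantics

### 5.1 Transfer between time limit bounds

The queue game does not depend on Γ, so the two preceding propositions can be applied with different bounds.

**Theorem 5.1.** *Let Γ and Δ be infinite ordinals, κ an infinite cardinal with Δ < κ\*, and $F$ a finite set of formulae. For every CGM $\mathcal M$ and state $q$, there are a less than κ-branching CGM $\mathcal N$ with at most $|\Delta|$ states and a state $s$ such that, for all $\varphi\in F$,*
$$\mathcal N,s\models_\Delta\varphi\ \text{ iff }\ \mathcal M,q\models_\Gamma\varphi,\qquad\text{and}\qquad\mathcal N,s\models\varphi\ \text{ iff }\ \mathcal M,q\models\varphi.$$

*Proof.* For each $\varphi\in F$, take four expressions over disjoint systems: $E_\varphi$ from Proposition 3.3, its untimed copy, and the duals of these two. Let $E$ be the conjunction of all those expressions that hold at $q$ under the bound Γ. By Proposition 4.5, Builder wins the queue game for $E$. By Proposition 4.6, $E$ holds under the bound Δ at a state $s$ of a model $\mathcal N$ of the required kind. Proposition 3.3 gives both equivalences. ∎

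### 5.2 The exact equivalence theorem

**Definition 5.2.** A bound Γ is **adequate** for φ on a class of CGMs if $\mathcal M,q\models_\Gamma\varphi$ is equivalent to $\mathcal M,q\models\varphi$ at every state of every model in the class. The formula φ is **robust** if ω is adequate for it on the class of all CGMs.

**Theorem 5.3.** *Let φ be a formula of ATL or ATL⁺, Γ an infinite ordinal and κ an infinite cardinal. Then Γ is adequate for φ on the class of less than κ-branching CGMs if and only if Γ ≥ κ\* or φ is robust.*

*Proof.* If Γ ≥ κ\*, apply Theorem 2.1. Suppose that φ is robust. If Γ were inadequate on some model, Theorem 5.1 with target bound ω and branching bound $\omega_1$ would give a model on which ω is inadequate. So Γ is adequate on all models.

Conversely, suppose that Γ < κ\* and that φ is not robust. Then ω is inadequate on some model. Theorem 5.1 transfers this from ω to Γ and yields a less than κ-branching model on which Γ is inadequate. ∎

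Taking κ > Γ, we obtain the following.

**Corollary 5.4.** *If one infinite bound is adequate for φ on all CGMs, then every infinite bound is.*

**Example 5.5.** Robustness does not require the subformulae to be evaluated correctly. The formula ⟨⟨∅⟩⟩F p is not robust [9]. Under every infinite bound, however, it holds at all p-states, and only at states from which a p-state is reachable. By Lemma 3.2, ⟨⟨Agt⟩⟩F expresses plain reachability. Hence ⟨⟨Agt⟩⟩F ⟨⟨∅⟩⟩F p always says that a p-state is reachable, and it is robust.

### 5.3 Validities and complexity

**Theorem 5.6.** *For both ATL and ATL⁺, all infinite bounds give the same validities over the class of all CGMs. Moreover, for infinite Γ and κ, the formulae valid under the bound Γ on the less than κ-branching CGMs are exactly*

- *the validities of the compositional semantics, if Γ ≥ κ\*;*
- *the validities of the finitely bounded semantics, if Γ < κ\*.*

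*Proof.* The first statement and the case Γ < κ\* follow by transferring countermodels with Theorem 5.1.

Let Γ ≥ κ\*. By Theorem 2.1, it suffices to show that a formula with a compositional countermodel has a finite one. This follows from Propositions 4.5 and 4.6, applied to the untimed copy of $E_{\neg\varphi}$. ∎

**Theorem 5.7.** *Robustness, and satisfiability under any infinite bound Γ, are EXPTIME-complete for ATL. Both problems are in 2EXPTIME for ATL⁺.*

*Proof.* Satisfiability of φ is Γ-satisfiability of $E_\varphi$. Non-robustness is ω-satisfiability of the symmetric difference of $E_\varphi$ and its untimed copy. By Propositions 4.5 and 4.6, each question is decided by solving a queue game.

For a system with $N$ variables and ℓ proposition symbols, the arena has $2^{O(N^2+\ell)}$ vertices, counting Builder's moves. Moves can be checked in time polynomial in the size of the system, and there are four priorities. The upper bounds now follow from Proposition 3.3.

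For the lower bounds, consider formulae α = ψ ∧ ⟨⟨∅⟩⟩G χ in which ψ and χ contain no strategic operator other than ⟨⟨∅⟩⟩X. Their compositional satisfiability is satisfiability of a modal formula under a global assumption on serial Kripke models. This is EXPTIME-hard by the reduction of Fischer and Ladner [5]. By Lemma 3.2 and the translation in the appendix, each such α is robust. This proves hardness of satisfiability under every infinite bound.

Now let φ = α ∧ ⟨⟨∅⟩⟩F u, where u is a new symbol. If α is unsatisfiable, then φ is false everywhere in both semantics, and so it is robust.

Suppose instead that $\mathcal M,q_0\models\alpha$. Define a model on $\mathrm{St}\times(\omega+1)$ in which one agent chooses the successor. For each successor $q'$ of $q$, the state $(q,\omega)$ has the successors $(q',n)$ for all $n<\omega$, and $(q,n)$ has the successor $(q',\max(n-1,0))$. Let u hold where the second coordinate is 0, and evaluate the other symbols by the first coordinate.

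The projection is a bisimulation of the successor relations for the symbols of α, so α holds at $(q_0,\omega)$. Every path from that state reaches u, but there is no finite bound on the time this takes. Thus φ is true there in the compositional semantics and false under the bound ω. Hence φ is robust iff α is unsatisfiable. ∎

**Example 5.8.** Theorem 5.1 needs both the finiteness of $F$ and the infinity of the bounds. Put $\chi_0=p$ and $\chi_{n+1}=p\vee\langle\!\langle\emptyset\rangle\!\rangle\mathsf X\,\chi_n$. The infinite set
$$\{\langle\!\langle\emptyset\rangle\!\rangle\mathsf F\,p\}\cup\{\neg\chi_n\mid n<\omega\}$$
is unsatisfiable under the bound ω. Under the bound ω + 1, it holds at a root from which one chain of each positive finite length leads to a first p-state. As for finite bounds, $\langle\!\langle\emptyset\rangle\!\rangle\mathsf F\,p\to\chi_n$ is valid under the bound $n+1$, but under no infinite bound.

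### Concluding remarks

For every formula of ATL or ATL⁺, the branching condition of [9, 8] on infinite bounds is either unnecessary or optimal, and one can decide which. The different infinite bounds can still disagree on a given model, since the transfer theorem changes the model.

Two features of the games were essential. First, every running time limit decreases at every transition, which lets us replace the time limits by a queue. Second, a time limit governs steps of a single modality, which gives the alternative between Lemma 3.2 and property (S2). The bounded GTS of the μ-calculus [12] has neither feature, and Corollary 5.4 fails for it. For Czarnecki's formula with closure ordinal ω·2 [4], the bound ω·2 is adequate on all models and ω is not.

We have not proved a matching lower bound for ATL⁺. We also leave open whether every non-robust formula receives pairwise different meanings under different infinite bounds.

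## Appendix: Technical proofs

### Proof of Proposition 3.3

We prove claim 1 by induction on φ. Each new block is added together with its dual, above all earlier blocks. Thus every expression has a dual in the same system. Proposition symbols and disjunctions are translated directly, and $E_{\neg\psi}$ is the dual of $E_\psi$.

**Strategic formulae of ATL.** For ⟨⟨A⟩⟩X ψ, let $E_\varphi$ be a new variable, alone in an untimed block, with modality $\langle A\rangle$ and body $E_\psi$.

For ⟨⟨A⟩⟩ψ U θ, take a new variable $z$, alone in a timed μ-block with modality $\langle A\rangle$. Put
$$E_\varphi=B_z=E_\theta\vee(E_\psi\wedge z).$$
Write $X=\|E_\psi\|$ and $T=\|E_\theta\|$, and define recursively
$$V_\gamma=\bigcup_{\delta<\gamma}W_\delta,\qquad W_\gamma=T\cup(X\cap\langle A\rangle V_\gamma).$$
These sequences increase, so $W_0=T$ and $V_{\gamma+1}=W_\gamma$. By the rules of the game and induction on γ, the set $W_\gamma$ is the verifier's winning region with time limit γ. Hence φ holds under the bound Γ exactly on $V_\Gamma$.

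The ordinals below $1+\gamma$ are 0 and the ordinals $1+\delta$ with δ < γ. Induction on γ therefore gives
$$V_{1+\gamma}=T\cup\Big(X\cap\bigcup_{\delta<\gamma}\langle A\rangle V_{1+\delta}\Big)=T\cup(X\cap z^\gamma)=B_z^\gamma.$$
Since $1+\Gamma=\Gamma$, we have $V_\Gamma=B_z^\Gamma=\|E_\varphi\|$.

For ⟨⟨A⟩⟩ψ R θ, take a timed ν-block with modality $\langle A\rangle$, and put $E_\varphi=B_z=E_\theta\wedge(E_\psi\vee z)$. The winning regions now satisfy
$$V_\gamma=\bigcap_{\delta<\gamma}W_\delta,\qquad W_\gamma=T\cap(X\cup\langle A\rangle V_\gamma).$$
The same calculation, with unions and intersections interchanged, gives $V_\Gamma=\|E_\varphi\|$.

There are linearly many variables, and each body has linear size.

**Strategic formulae of ATL⁺.** For ⟨⟨A⟩⟩Φ, take a variable $z_{S,n,\rho}$ with modality $\langle A\rangle$ for each seeker $S$, counter value $n$ and record ρ. The variables with given $S$ and $n$ form a timed block. Its type is μ if $S$ is the verifier and ν otherwise. Blocks with smaller $n$ are lower.

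The body $B_{S,n,\rho}$ is the finite tree of choices in the first two phases of a round, with the choices of ordinals left out. We write ∨ at the verifier's choices and ∧ at the falsifier's. With ρ′ denoting the updated record, the leaves are labelled as follows.

- A contested claim about ψ is labelled by $E_\psi$ or its dual, whichever expresses that the verifier of ⟨⟨A⟩⟩Φ wins from there. This uses determinacy.
- An ending decided by the record is labelled by ⊤ or ⊥.
- A continuation by $S$ is labelled by $z_{S,n,\rho'}$.
- A takeover by the other player $\overline S$ is labelled by $z_{\overline S,n-1,\rho'}$.

We claim that $B^\gamma_{S,n,\rho}$ is the verifier's winning region at the start of a round with data $S,n,\rho$ and timer γ ≤ Γ. The proof is by induction on $n$ and then on γ.

If $S$ continues, then $S$ chooses δ < γ and one step is played. The verifier's winning region at this leaf is therefore the union of the sets $\langle A\rangle B^\delta_{S,n,\rho'}$ over δ < γ if $S$ is the verifier, and their intersection otherwise. In both cases it equals $z^\gamma_{S,n,\rho'}$. For γ = 0 the leaf is losing for $S$, which has the same effect as removing the option.

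Similarly, the winning region at a takeover is $z^\Gamma_{\overline S,n-1,\rho'}$, which is the value of that lower variable. The other leaves are correct by construction and the induction on formulae. This proves the claim, and we take $E_\varphi$ to be the body for the initial data.

If Φ has $a$ atoms, there are $2^{O(a)}$ new variables, and each tree has $2^{O(a)}$ leaves. These exponents add along nested subformulae, so the whole construction is exponential in the size of φ.

**Claim 2.** Fix $\mathcal M$ and an infinite regular cardinal Γ greater than its number of states. Every sequence of approximants is constant from Γ on. By induction on blocks, the system and its untimed copy then have the same values. By claim 1 and Theorem 2.1, the common value of $E_\varphi$ is the compositional truth set of φ. The values of the untimed copy do not depend on Γ, so claim 2 follows. ∎

### Proof of Lemma 4.2

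1. For each $z\in Y$ with a modality $\langle A\rangle$, choose a joint action of $A$ that forces $X_z$. The coalitions are disjoint, so these actions can be combined. If $Y$ has no member with a modality $[C]$, extend the combination arbitrarily to a profile. If $x$ is such a member, first extend the combination to a joint action of $C$. Then use $q\in[C]X_x$ to complete it to a profile whose outcome lies in $X_x$. In both cases the outcome lies in every $X_z$.

2. Let $R^+$ consist of the members of $R$ whose modality has the form $\langle A\rangle$, and write $A_z$ for the coalition of $z\in R^+$. List the other members as $x_1,\dots,x_n$, with modalities $[C_1],\dots,[C_n]$. An action consists of a vote in $R^+\cup\{*\}$ and a number in $\{0,\dots,n\}$.

   Given a profile, let $j$ be the sum of the numbers modulo $n+1$. The outcome contains each $z\in R^+$ for which all agents of $A_z$ vote. It also contains $x_j$ if $j\ne0$ and all agents outside $C_j$ vote for $*$. It contains nothing else. Since each agent casts one vote, the outcome is compatible.

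   The coalition $A_z$ forces $z$ into the outcome by voting for it. Against any joint action of $C_j$, the remaining agents can all vote for $*$. There is at least one of them, so they can also make the sum equal to $j$. The outcome then contains $x_j$. ∎
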